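# Overapproximations of Conjunctive Queries without Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Romero and Zeume used two-way alternating tree automata to show that the existence of an acyclic overapproximation of a conjunctive query is decidable in double-exponential time, and that one can be computed in triple-exponential time. Both bounds drop by one exponential for fixed arity. We give a short elementary proof of this theorem, which performs both tasks in single-exponential time for unrestricted arity. The proof glues two copies of an overapproximation at a variable and counts the orbits of its automorphism group. A variant settles the existence problem for every fixed generalized hypertreewidth $k$, which they left open. It takes double-exponential time in general, and single-exponential time for fixed arity.

## 1 Introduction

Evaluating a conjunctive query (CQ) is NP-complete [4], but it takes polynomial time on the class $\mathsf{GHW}(k)$ of CQs of generalized hypertreewidth at most $k$, for each fixed $k$ [5, 7]. The members of $\mathsf{GHW}(1)$ are called *acyclic*. This suggests replacing a hard query $q$ by a $\mathsf{GHW}(k)$-*overapproximation*: a query in $\mathsf{GHW}(k)$ that returns every answer of $q$, and is minimal under containment with this property.

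Some queries have no overapproximation. The main theorem of Barceló, Romero and Zeume on the resulting *existence problem* [1, Section 5.1] states:

- **(a)** Whether a CQ has a $\mathsf{GHW}(1)$-overapproximation is decidable in 2EXPTIME. If it has, one can be computed in triple-exponential time.
- **(b)** For fixed maximum arity, the problem is in EXPTIME and the computation takes double-exponential time.

Their proof encodes acyclic queries as trees and annotates the trees with homomorphisms and game strategies. A two-way alternating automaton checks the annotations, and the result follows from the emptiness test and witness construction for such automata [6]. Decidability for $k>1$ is posed there as an open problem.

**Contributions.** Let $q$ be a CQ, Boolean or not, with $n$ variables.

1. *A direct proof for the acyclic case.* We show that if $q$ has an acyclic overapproximation, then its unravelling to depth $n$ is one. Gluing shows that the existential variables of a core overapproximation form at most $n$ orbits. Removing one orbit at a time then gives a decomposition of height at most $n$. The only outside facts we use are the homomorphism criterion for containment and the existence of cores.

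2. *Arbitrary fixed width.* Counting tuples in place of single variables gives a depth bound, and hence decidability, for every $k$. This part is not needed for (a) and (b).

The table compares running times. A pair of entries refers to decision and computation, and a single entry refers to both.

| | In [1] | Here |
|---|---|---|
| $k=1$ | 2EXP / 3EXP | EXP |
| $k=1$, fixed arity | EXP / 2EXP | EXP |
| fixed $k>1$ | open | 2EXP |
| fixed $k>1$, fixed arity | open | EXP |

Several ingredients come from earlier work. Lemma 2 below appears in [1]. Lemmas 4 and 5 are versions of the standard unravelling and consistency algorithm for existential pebble games [1, 5, 9]. We prove all three in full. The plan of bounding the depth of an unravelling and then testing one candidate was used by Zarrieß and Turhan for most specific concepts in the description logic $\mathcal{EL}$ [13]. Ten Cate, Dalmau, Funk and Lutz combine unravellings with automata to find most-specific fitting tree CQs over binary schemas [3]. Gluing copies of a homomorphism-maximum core in order to force symmetry is an idea we recall from the work of Naserasr and Nigussie on minor-closed graph classes [11]. What is new, to our knowledge, is the use of this symmetry to bound the height of a decomposition.

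**Organization.** Section 2 fixes notation. Section 3 develops gluing and unravelling. Section 4 treats the existence problem, first for acyclic queries and then for all widths. Section 5 has final remarks.

## 2 Preliminaries

**Conjunctive queries and containment.** We regard a CQ $q(\bar x)$ as a finite nonempty set of relational atoms over variables, together with a tuple $\bar x$ of *free* variables occurring in these atoms. The tuple may be empty or contain repetitions. All other variables are *existential*. We write $|q|$ for the size of $q$.

A *homomorphism* from $r(\bar z)$ to $q(\bar x)$ is a map on variables that sends atoms to atoms and $\bar z$ to $\bar x$. We write $r\to q$ if there is one. We write $q\subseteq r$ if, on every database, each answer to $q$ is an answer to $r$. By the theorem of Chandra and Merlin [4], $q\subseteq r$ iff $r\to q$.

**Decompositions.** We use the definition of [1, 5]. A *$k$-decomposition* of a CQ $p$ is a finite tree in which each node $t$ carries a *bag* $\chi(t)$ of existential variables, such that:

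1. the existential variables of each atom lie together in some bag;
2. the nodes whose bags contain a given variable form a connected set; and
3. each bag is covered by at most $k$ atoms of $p$.

The class $\mathsf{GHW}(k)$ consists of the CQs that have a $k$-decomposition.

By adding a node if necessary, we always root a decomposition at a node with an empty bag. Its *height* is the largest distance of a node from the root. We write $\mathrm{top}(y)$ for the highest node whose bag contains $y$. If $y\in\chi(t)$, then $\mathrm{top}(y)$ lies on the path from the root to $t$, and $y$ belongs to every bag between $\mathrm{top}(y)$ and $t$.

**Cores and orbits.** A CQ is a *core* if all its endomorphisms are automorphisms. Every CQ $p$ has an endomorphism $f$ such that $f(p)$ is a core and $f$ fixes the variables of $f(p)$ [4, 8]. The queries $p$ and $f(p)$ are equivalent.

If $p\in\mathsf{GHW}(k)$, then also $f(p)\in\mathsf{GHW}(k)$. To see this, restrict each bag to the variables of $f(p)$, and cover it by the $f$-images of the atoms that covered it before.

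Automorphisms fix the free variables and permute the existential ones. An *orbit* is the set of images of an existential variable under all automorphisms.

## 3 Overapproximations

Fix $k\ge1$ and a CQ $q(\bar x)$ with $n$ variables and $m$ atoms. A query $p\in\mathsf{GHW}(k)$ is a *$\mathsf{GHW}(k)$-overapproximation* of $q$ if $q\subseteq p$ and no $r\in\mathsf{GHW}(k)$ satisfies $q\subseteq r\subsetneq p$.

We work in the class
$$\mathcal C=\{\,r(\bar x)\in\mathsf{GHW}(k) : r\to q\,\},$$
whose members all have the same free tuple as $q$. Call $p\in\mathcal C$ *greatest* if $r\to p$ for every $r\in\mathcal C$.

### 3.1 Gluing and symmetry

**Lemma 1.** *Let $r_1,r_2\in\mathcal C$, with homomorphisms $h_i:r_i\to q$, and let $Z$ be their set of common existential variables. Suppose that $h_1$ and $h_2$ agree on $Z$, and that each $r_i$ has a $k$-decomposition with a bag containing $Z$. Then $r_1\cup r_2\in\mathcal C$.*

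*Proof.* Joining the two bags by an edge gives a $k$-decomposition of $r_1\cup r_2$. The map $h_1\cup h_2$ is a homomorphism to $q$. ∎

Taking $Z=\emptyset$ gives a convenient description of overapproximations.

**Lemma 2.** *Every greatest member of $\mathcal C$ is a $\mathsf{GHW}(k)$-overapproximation of $q$. If $q$ has a $\mathsf{GHW}(k)$-overapproximation, then $\mathcal C$ has a greatest member that is a core.*

*Proof.* Suppose $r(\bar z)\in\mathsf{GHW}(k)$ and $r\to q$. Then $z_i=z_j$ implies $x_i=x_j$. So we can rename the existential variables apart from $\bar x$ and substitute $\bar x$ for $\bar z$. This gives a query $r^*\in\mathcal C$ with $r\to r^*$.

If $p$ is greatest, every such $r$ satisfies $r\to r^*\to p$, that is, $p\subseteq r$. Hence $p$ is an overapproximation.

Conversely, let $p$ be an overapproximation and let $r\in\mathcal C$, renamed to share no existential variable with $p^*$. By Lemma 1, $s=p^*\cup r$ is in $\mathcal C$. Since $q\subseteq s\subseteq p$, minimality gives $s\to p$. Thus $r\to s\to p\to p^*$. So $p^*$ is greatest, and so is its core. ∎

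The key step is to glue such a core to itself. For the acyclic case we need only tuples of length one.

**Lemma 3.** *Let $p$ be a core that is greatest in $\mathcal C$, and let $h:p\to q$ be a homomorphism. Let $\bar u$ and $\bar v$ be repetition-free tuples, each contained in a bag of a $k$-decomposition of $p$. If $h(\bar u)=h(\bar v)$, then some automorphism of $p$ maps $\bar u$ to $\bar v$. In particular, $p$ has at most $n$ orbits.*

*Proof.* Let $\rho(p)$ be the copy of $p$ in which $\bar v$ is renamed to $\bar u$ and all other existential variables receive fresh names. The maps $h$ and $h\rho^{-1}$ agree on $\bar u$, so $p\cup\rho(p)\in\mathcal C$ by Lemma 1. As $p$ is greatest, there is a homomorphism $f:p\cup\rho(p)\to p$.

Both $\sigma=f|_p$ and $\tau=f\rho$ are endomorphisms of the core $p$, hence automorphisms. We have $\sigma(\bar u)=f(\bar u)=\tau(\bar v)$, so $\tau^{-1}\sigma$ maps $\bar u$ to $\bar v$.

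Every existential variable lies in a bag. Thus any two with the same image under $h$ are in the same orbit, and there are at most $n$ images. ∎

*Example.* In [1, Example 1], $q$ is a triangle of symmetric edges labelled $b,a,b$. Its acyclic overapproximation is the path with labels $b,a,b$. A homomorphism from the path to the triangle identifies the two endpoints. The automorphism promised by Lemma 3 is the reflection of the path.

### 3.2 Unravelling and identification

A *$k$-union* is the set of existential variables occurring in some collection of at most $k$ atoms of $q$. There are at most $(m+1)^k$ of them, including $\emptyset$. For a $k$-union $S$, let $q[S]$ be the set of atoms of $q$ whose existential variables all lie in $S$.

For $c\geq1$, the *unravelling* $q_c(\bar x)$ is defined as follows. Take the tree whose root is labelled $\emptyset$, and in which each node of depth less than $c$ has one child labelled $S$ for every $k$-union $S$. A node with label $S$ holds a *copy* of each $y\in S$. This is the parent's copy if $y$ is in the parent's label, and a fresh variable otherwise. A free variable is its own copy at every node. A node with label $S$ contributes to $q_c$ the atoms of $q[S]$, written in its copies.

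The tree has at most $2(m+1)^{kc}$ nodes. For fixed $k$, we can therefore construct $q_c$ in time $|q|^{O(c)}$.

**Lemma 4.** *We have $q_c\in\mathcal C$. If $r\in\mathcal C$ has a $k$-decomposition of height at most $c$, then $r\to q_c$.*

*Proof.* The copies of existential variables held at the nodes are the bags of a $k$-decomposition of $q_c$. Sending each copy to its original is a homomorphism to $q$. Hence $q_c\in\mathcal C$.

Let $h:r\to q$. For each non-root node $t$ of the given decomposition, choose a $k$-union $S_t$ containing the existential variables in $h(\chi(t))$. The images of the atoms covering $\chi(t)$ provide one.

Assign to each node $t$ a node $\hat t$ of the unravelling, from the top down. The root goes to the root. A child $s$ of $t$ goes to the child of $\hat t$ labelled $S_s$.

Let $g$ fix the free variables, and send $y\in\chi(t)$ to the copy of $h(y)$ at $\hat t$. Adjacent nodes containing $y$ give the same copy, so $g$ is well defined by connectedness. Every atom $\alpha$ of $r$ has its existential variables in some bag $\chi(t)$. Then $g(\alpha)$ is the copy of $h(\alpha)$ contributed by $\hat t$. So $g$ is a homomorphism. ∎

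**Lemma 5.** *For fixed $k$, given $q$ and $p\in\mathcal C$, one can decide in polynomial time whether $p$ is greatest.*

*Proof.* By Lemma 4, $p$ is greatest iff $q_c\to p$ for all $c\ge1$.

For each $k$-union $S$, let $F_0(S)$ consist of the maps from $S$ to the variables of $p$ that, extended by the identity on $\bar x$, send every atom of $q[S]$ into $p$. Such a map is determined by the images of at most $k$ atoms. Hence $|F_0(S)|\le|p|^k$, and $F_0(S)$ can be listed in polynomial time. Define
$$F_{i+1}(S)=\{f\in F_0(S): \text{for every $k$-union } S', \text{ some } f'\in F_i(S') \text{ agrees with } f \text{ on } S\cap S'\}.$$

The subtrees at different children of a node share only free variables and copies held at that node. By induction on $i$, the set $F_i(S)$ therefore consists of the assignments at a node labelled $S$ that extend to a homomorphism on that node and the $i$ levels below it. In particular, $q_c\to p$ iff $F_c(\emptyset)\ne\emptyset$.

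The sets decrease as $i$ grows, so they stabilize within $(m+1)^k|p|^k$ rounds. Compute the stable sets, and accept iff the one for $\emptyset$ is nonempty. ∎

## 4 Existence of Overapproximations

### 4.1 The acyclic case

The following theorem implies both (a) and (b) of the introduction.

**Theorem 1.** *Let $q$ be a CQ with $n$ variables, over any schema. Then $q$ has a $\mathsf{GHW}(1)$-overapproximation iff its unravelling $q_n$, taken for $k=1$, is one. In time $|q|^{O(n)}$ one can decide whether this holds and, if so, compute the overapproximation.*

Lemma 3 bounds the number of orbits, while Lemma 4 asks for a bound on height. We connect the two by running the usual elimination procedure for acyclic hypergraphs [2, 12] on a whole orbit at a time.

**Proposition 1.** *A query $p\in\mathsf{GHW}(1)$ with $j$ orbits has a $1$-decomposition of height at most $j$.*

*Proof.* For a set $Y$ of existential variables, a *$Y$-edge* is the set of variables from $Y$ that occur in a given atom. A *decomposition of $Y$* is defined like a $1$-decomposition of $p$, except that bags are subsets of $Y$ and only the $Y$-edges must lie in bags. We show by induction on $i$ that every union $Y$ of $i$ orbits has a decomposition of height at most $i$. For $i=0$, the root alone suffices.

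Let $i>0$. For $y\in Y$, let $B_y$ be the union of the $Y$-edges that contain $y$.

Take any $1$-decomposition of $p$, and choose $y\in Y$ with $\mathrm{top}(y)$ as deep as possible. Each $z\in B_y$ shares a bag $\chi(t)$ with $y$. Both $\mathrm{top}(z)$ and $\mathrm{top}(y)$ lie on the path from the root to $t$, and $\mathrm{top}(z)$ is no deeper than $\mathrm{top}(y)$. Hence $z\in\chi(\mathrm{top}(y))$. It follows that $B_y$ is contained in a single atom.

Let $O$ be the orbit of $y$. Automorphisms preserve $Y$, so $B_z$ is contained in a single atom for every $z\in O$. If $z,z'\in O$ and $z'\in B_z$, this atom shows that $B_z\subseteq B_{z'}$, and by symmetry $B_z=B_{z'}$. Thus each variable of $O$ lies in exactly one of the distinct sets $B_z$ with $z\in O$.

By induction, $Y\setminus O$ has a decomposition of height at most $i-1$. For each distinct set $B_z$ with $z\in O$, the set $B_z\setminus O$ lies in a $(Y\setminus O)$-edge, and so in some bag. Attach to that bag a new leaf with bag $B_z$.

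The $Y$-edges that meet $O$ lie in new bags, and the others lie in old bags. Each variable of $O$ occurs in just one bag. Every other variable of a new leaf also occurs in its parent. We have obtained a decomposition of $Y$ of height at most $i$. ∎

*Proof of Theorem 1.* Suppose $q$ has an overapproximation. By Lemma 2, some core $p$ is greatest in $\mathcal C$. By Lemma 3, it has at most $n$ orbits. By Proposition 1, it has a $1$-decomposition of height at most $n$. Lemma 4 gives $p\to q_n$, so $q_n$ is greatest.

Conversely, if $q_n$ is greatest, it is an overapproximation by Lemma 2.

The algorithm constructs $q_n$, applies the test of Lemma 5, and outputs $q_n$ if the test succeeds. This takes time $|q|^{O(n)}$. ∎

### 4.2 Size of overapproximations

Theorem 1 also bounds the size of the output.

**Corollary 1.** *If $q$ has a $\mathsf{GHW}(1)$-overapproximation, then it has one of size $2^{O(|q|\log|q|)}$.*

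Exponential size cannot be avoided. There are Boolean CQs with $O(\ell)$ ternary atoms whose $\mathsf{GHW}(1)$-overapproximations exist and all have size $\Omega(2^\ell)$ [1, Section 5.3].

### 4.3 Beyond acyclicity

Only Proposition 1 used the assumption $k=1$. Replacing it gives the following result.

**Theorem 2.** *Fix $k\geq1$. Let $q$ be a CQ with $n$ variables and maximum arity $a$, and put $c=(n+1)^{ka}$. Then $q$ has a $\mathsf{GHW}(k)$-overapproximation iff $q_c$ is one. In time $|q|^{O(c)}$ one can decide whether this holds and, if so, compute the overapproximation. This time is double-exponential in general, and single-exponential for fixed arity.*

We use the standard elimination tree of a graph [10]. In it, each bag cuts off a connected set of variables, and these sets shrink along every branch. Automorphisms preserve their sizes, so Lemma 3 limits the length of a branch.

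**Proposition 2.** *Every core $p$ that is greatest in $\mathcal C$ has a $k$-decomposition of height at most $(n+1)^{ka}$.*

*Proof.* Fix a homomorphism $h:p\to q$ and a $k$-decomposition $(T,\chi)$ of $p$. Its bags have size at most $ka$, since $p$ uses only relation symbols of $q$.

Let $G$ be the graph on the existential variables of $p$ in which two variables are adjacent if they share an atom. For a nonempty connected set $C$ in $G$, let $N(C)$ be the set of its neighbours outside $C$. The nodes of $T$ whose bags meet $C$ form a subtree. Let $t_C$ be its highest node, and choose $y_C\in C\cap\chi(t_C)$.

Build a new tree as follows. The root has an empty bag, and its children are the components of $G$. A node $C$ has the bag
$$\beta(C)=\{y_C\}\cup N(C),$$
and its children are the components of $G[C\setminus\{y_C\}]$. Each existential variable equals $y_C$ for exactly one node $C$. Moreover, $N(C)$ is contained in the bag of the parent of $C$. We check the three conditions for a $k$-decomposition.

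1. Consider an atom that has existential variables. Among them, take the variable $y_C$ with $C$ deepest. None of the others lies in $C$, since it would be chosen at a deeper node. So they all lie in $N(C)$.

2. If $y\in\beta(C)$ and $y\ne y_C$, then $y$ is also in the parent's bag. The nodes containing $y$ thus have a unique topmost member, and are connected.

3. We show that $\beta(C)\subseteq\chi(t_C)$. Every $z\in N(C)$ equals $y_D$ for an ancestor $D$ of $C$. As $C\subseteq D$, the node $t_D$ is at or above $t_C$, and its bag contains $z$. Also, $z$ shares a bag of $T$ with a member of $C$, and that bag is at or below $t_C$. Hence $z\in\chi(t_C)$.

It remains to bound the height. Let $\bar u_C$ list $\beta(C)$ without repetitions, starting with $y_C$. This tuple determines $C$, namely as the component of $G-N(C)$ that contains $y_C$.

Suppose $h(\bar u_C)=h(\bar u_D)$. By Lemma 3, some automorphism maps $\bar u_C$ to $\bar u_D$. It then maps $C$ onto $D$, so $|C|=|D|$.

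Along a branch, the sets $C$ shrink strictly. The tuples $h(\bar u_C)$ on a branch are therefore pairwise distinct. There are at most $(n+1)^{ka}$ tuples of length at most $ka$ over the variables of $q$, which gives the bound. ∎

*Proof of Theorem 2.* If $q$ has an overapproximation, Lemma 2 gives a core $p$ that is greatest in $\mathcal C$. By Proposition 2 and Lemma 4, $p\to q_c$, so $q_c$ is greatest. Conversely, if $q_c$ is greatest, it is an overapproximation by Lemma 2. Constructing $q_c$ and applying Lemma 5 takes time $|q|^{O(c)}$. ∎

## 5 Final Remarks

For each fixed width, the existence problem reduces to one consistency test on one explicit query. We have proved no lower bounds for the decision problem, and it may be possible to solve it without writing down the unravelling. For $k=1$ and Boolean CQs over binary schemas, a separate polynomial-time algorithm is given in [1, Section 5.2], and our bounds do not subsume it. It would be interesting to know whether polynomial time suffices for $k=1$ in general, and whether the depth in Theorem 2 can be made polynomial when the arity is unbounded.

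## References

1. P. Barceló, M. Romero, T. Zeume. A more general theory of static approximations for conjunctive queries. *Theory of Computing Systems* 64, 916–964, 2020. Section numbers refer to arXiv:1904.00934.
2. C. Beeri, R. Fagin, D. Maier, M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM* 30, 1983.
3. B. ten Cate, V. Dalmau, M. Funk, C. Lutz. Extremal fitting problems for conjunctive queries. *PODS*, 2023. arXiv:2206.05080.
4. A. K. Chandra, P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.
5. H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. *CP*, 2005. arXiv:cs/0505035.
6. S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Y. Vardi. Decidable optimization problems for database logic programs. *STOC*, 1988.
7. G. Gottlob, N. Leone, F. Scarcello. Hypertree decompositions and tractable queries. *Journal of Computer and System Sciences* 64, 2002.
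8. P. Hell, J. Nešetřil. The core of a graph. *Discrete Mathematics* 109, 1992.
9. Ph. G. Kolaitis, M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences* 51, 1995.
10. J. W. H. Liu. The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications* 11, 1990.
11. R. Naserasr, Y. Nigussie. On a new reformulation of Hadwiger's conjecture. *Discrete Mathematics* 306, 2006.
12. R. E. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 1984.
13. B. Zarrieß, A.-Y. Turhan. Most specific generalizations w.r.t. general $\mathcal{EL}$-TBoxes. *IJCAI*, 2013.
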